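# Second laws for quantum channels and the classification of channel entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The von Neumann entropy decides whether many copies of one state can be mixed into many copies of another. We ask whether the Gour–Wilde entropy of a quantum channel does the same for channels. It does not, and we determine what does for two classes of mixing superchannels. We consider finite-dimensional channels and vanishing diamond-norm error, and we allow sublinearly many noiseless classical bit channels and pure qubits. For doubly stochastic superchannels, conversion is decided by a one-parameter family of single-letter entropies, running from the entropy of the channel to the conditional entropy of its Choi state. For superchannels that are affine combinations of unitary pre- and post-processings, we find a two-parameter family whose three corners are given by the mutual information, the entropy, and the entropy gain of the channel. These laws are always necessary. They are sufficient if the target has an injective complementary channel, and otherwise after an arbitrarily small perturbation of the target. For both classes, every normalized, additive, monotone, asymptotically continuous entropy function is given by an integral over the family and is determined by its values on classical channels. The Gour–Wilde entropy is the only one that reduces to the minimum output entropy on classical channels.

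## I. Introduction

For quantum states, one number gives the complete second law. Let $\rho$ and $\sigma$ be states of the same system. Random unitary channels, helped by sublinearly many pure qubits, convert $\rho^{\otimes n}$ into $\sigma^{\otimes n}$ with vanishing error if and only if $H(\rho)\le H(\sigma)$ [1].

Gour and Wilde [2] (see also Yuan [3]) defined the entropy of a channel $\mathcal N_{A\to B}$ through its relative entropy to the randomizing channel $\mathcal R(X)=\operatorname{Tr}[X]\pi_B$, where $\pi$ denotes the maximally mixed state. They showed that it equals the completely bounded entropy of [4]:
$$H(\mathcal N)=\min_{\psi_{RA}}H(B|R)_{\mathcal N(\psi)} .$$
It satisfies the axioms of [5]: additivity, normalization, and non-decrease under random unitary superchannels. So does the conditional entropy $H^\Phi(\mathcal N)$ of the Choi state, which is even monotone under doubly stochastic superchannels [2]. Gour and Wilde asked for axioms that single out $H(\mathcal N)$.

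We ask the operational question behind these axioms: *when can many copies of one channel be mixed into many copies of another?* The answer involves three quantities. For an input $\rho_A$ with purification $\psi_{RA}$, put
$$x(\rho)=D(\rho\Vert\pi_A),\qquad y_{\mathcal N}(\rho)=D(\mathcal N(\rho)\Vert\pi_B),\qquad z_{\mathcal N}(\rho)=I(R;B)_{\mathcal N(\psi)} .$$
These measure the purity put in, the purity coming out, and the information transmitted. All systems are finite dimensional, and logarithms are to base two.

**Definition 1.** Let $\Delta=\{(\theta,\lambda):0\le\theta\le1,\ \max\{0,2\theta-1\}\le\lambda\le\infty\}$. For $(\theta,\lambda)\in\Delta$, define
$$F_{\theta,\lambda}(\mathcal N)=\max_\rho\big\{\theta\,y_{\mathcal N}(\rho)+(1-\theta)\,z_{\mathcal N}(\rho)-\lambda\,x(\rho)\big\},\tag{1}$$
where $\lambda=\infty$ means that $\rho=\pi$.

The three corners of $\Delta$ at finite $\lambda$ are familiar:
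$$F_{0,0}=I(\mathcal N),\qquad F_{1/2,0}=\tfrac12\big(\log|B|-H(\mathcal N)\big),\qquad F_{1,1}=\log\tfrac{|B|}{|A|}-G(\mathcal N).$$
Here $I(\mathcal N)$ is the mutual information of the channel [6], and $G(\mathcal N)=\min_\rho[H(\mathcal N(\rho))-H(\rho)]$ is its entropy gain [7]. The line $\theta=1/2$ gives the entropies
$$H_\kappa(\mathcal N)\equiv\min_{\psi_{RA}}\big\{H(B|R)_{\mathcal N(\psi)}+\kappa D(\psi_A\Vert\pi_A)\big\}=\log|B|-2F_{1/2,\kappa/2}(\mathcal N),\tag{2}$$
which are non-decreasing in $\kappa$, with $H_0=H$ and $H_\infty=H^\Phi$.

Section II defines the two classes of superchannels, and Section III establishes the properties of $F_{\theta,\lambda}$. Section IV states the second laws, whose proof is in the Appendix, and Section V gives examples. Section VI classifies the asymptotically continuous entropy functions for both classes. Section VII concludes.

*Note on related work.* Under the larger class of all uniformity preserving superchannels, the single quantity $F_{1/2,0}$ governs asymptotic conversion, which is then reversible [8, 9]. Gour [5] introduced doubly stochastic superchannels. One-shot majorization under completely uniformity preserving superchannels was studied in [10], and equilibrium-preserving supermaps were characterized in [11]. To our knowledge, the asymptotic order has not been determined before for either class considered here. On classical channels, $H_\kappa$ is one of the conditional entropies classified in [12], evaluated at uniform input. The additivity of (1) follows from a standard argument [4, 6, 13].

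Our proofs borrow three ideas. Splitting a tensor-power channel by Schur–Weyl duality goes back to [14, 15]. Testing the resource and then preparing the target is used in [8], and completing such maps to non-signalling ones is used, for classical channels, in [16]. The passage from a large-sample order to an integral representation follows [17].

## II. Mixing superchannels

A supermap $\Theta$ takes linear maps $A\to B$ to linear maps $C\to D$. It is a *superchannel* if it preserves trace preservation and acts completely positively on the Choi operators $J_{\mathcal K}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal K(|i\rangle\langle j|)$. Equivalently [18, 5],
$$\Theta[\mathcal K]=\Omega_{BE_0\to D}\circ\mathcal K\circ\Lambda_{C\to AE_0}\tag{3}$$
for some channels $\Lambda$ and $\Omega$. Let $\mathsf I[\mathcal K]=\mathcal K\circ\mathcal R$ and $\mathsf O[\mathcal K]=\mathcal R\circ\mathcal K$ be the projections that randomize the input and the output.

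**Definition 2.** A superchannel is *doubly stochastic* if it commutes with $\mathsf O$ and $\mathsf{IO}$. It is *affine unitary* if it commutes with $\mathsf O$ and $\mathsf I$.

The second class is contained in the first. Both fix $\mathcal R$ and are closed under composition. Both contain $\mathcal K\mapsto\Omega\circ\mathcal K\circ\Lambda$ whenever $\Lambda$ and $\Omega$ are channels taking $\pi$ to $\pi$. The next proposition explains the names.

**Proposition 3.** Let $\Theta$ be a superchannel with $|A|=|C|$ and $|B|=|D|$.

(a) $\Theta$ is doubly stochastic if and only if its adjoint is a superchannel, which is the definition used in [2, 5].

(b) $\Theta$ is affine unitary if and only if $\Theta[\mathcal K]=\sum_iq_i\,\mathcal V_i\circ\mathcal K\circ\mathcal U_i$ for unitary channels $\mathcal U_i,\mathcal V_i$ and real numbers $q_i$ summing to one.

**Proof.** (a) The trace-preserving maps form the set $\mathcal R+\ker\mathsf O$. A supermap therefore preserves them exactly when $\mathsf O\Theta=\mathsf O\Theta\mathsf O$ and $\mathsf O\Theta[\mathcal R]=\mathcal R$. Since $\mathsf O$ is an orthogonal projection, $\Theta$ and $\Theta^\dagger$ both do so exactly when $\Theta$ commutes with $\mathsf O$ and $\Theta[\mathcal R]=\mathcal R=\Theta^\dagger[\mathcal R]$. The claim follows because $\mathsf{IO}$ is the orthogonal projection onto the span of $\mathcal R$.

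(b) The "if" part is clear. For the converse, note that scalars and traceless operators carry inequivalent irreducible representations of unitary conjugation. Hence the unitary channels on a system span all linear maps that commute with $\mathcal R$. The projections $\mathsf I$ and $\mathsf O$ act on different tensor factors of $J_{\mathcal K}$, so their joint commutant is spanned by the supermaps $\mathcal K\mapsto\mathcal V\circ\mathcal K\circ\mathcal U$. Preservation of Hermiticity lets us replace the coefficients by their real parts, and trace preservation fixes their sum. ∎

Random unitary superchannels are those with all $q_i\ge0$. Allowing real weights is the same relaxation that leads from random unitary channels to unital channels [19].

## III. Properties of the functions $F_{\theta,\lambda}$

With $t=\min\{\theta,1-\theta\}$, the objective in (1) equals
$$(\lambda-\theta+t)(-x)+t\,(y+z)+(1-\theta-t)\,z+(\theta-t)(y-x).\tag{4}$$
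All four coefficients are non-negative on $\Delta$, and the last two vanish when $\theta=1/2$.

### A. Additivity and continuity

**Proposition 4.** For $(\theta,\lambda)\in\Delta$, the objective in (1) is concave in $\rho$, and $F_{\theta,\lambda}$ is non-negative and additive under tensor products. If $\frac12\Vert\mathcal N-\mathcal M\Vert_\diamond\le\varepsilon\le1$, then
$$|F_{\theta,\lambda}(\mathcal N)-F_{\theta,\lambda}(\mathcal M)|\le4\varepsilon\log|B|+2g(\varepsilon),\tag{5}$$
where $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. For fixed $\mathcal N$, the function $(\theta,\lambda)\mapsto F_{\theta,\lambda}(\mathcal N)$ is continuous on the compact set $\Delta$.

**Proof.** Let $E$ be the environment of an isometric extension. Up to logarithms of dimensions, the four functions in (4) are $H(BE)$, $H(B|E)$, $H(B)+H(B|E)$, and $H(E|B)$. By strong subadditivity, each is concave and subadditive. Each is also additive on product inputs, so $F_{\theta,\lambda}$ is additive. Taking $\rho=\pi$ gives non-negativity.

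The bound (5) follows by applying [20, Lemma 2] to $H(B)$ and $H(B|R)$. Continuity at finite $\lambda$ is clear. A maximizer has $x(\rho)\le2\log|B|/\lambda$, so it tends to $\pi$ as $\lambda\to\infty$, uniformly in $\theta$. ∎

The function $F_{\theta,\lambda}$ equals $0$ on $\mathcal R$ and $\theta\log|B|$ on a channel that replaces its input with a pure state. By concavity and Pauli covariance, it equals $1-\theta$ on the noiseless classical bit channel and $2(1-\theta)$ on the qubit identity channel. Let $\mathcal S$ be the tensor product of a noiseless classical bit channel and the preparation of a pure qubit. Then $F_{\theta,\lambda}(\mathcal S)=1$ on all of $\Delta$.

### B. Non-increase under mixing

**Proposition 5.** The function $F_{1/2,\lambda}$ does not increase under doubly stochastic superchannels. For every $(\theta,\lambda)\in\Delta$, the function $F_{\theta,\lambda}$ does not increase under affine unitary superchannels.

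**Proof.** Let $\mathcal M=\Theta[\mathcal N]$, and let $\bar\Lambda=\operatorname{Tr}_{E_0}\circ\Lambda$ with $\Lambda$ as in (3). Fix an input $\sigma$ of $\mathcal M$ and put $\rho=\bar\Lambda(\sigma)$. Write $x,y,z$ for the quantities of $(\mathcal N,\rho)$ and $x',y',z'$ for those of $(\mathcal M,\sigma)$. By (4), it suffices to prove
$$x\le x',\qquad y+z\ge y'+z'\tag{6}$$
for doubly stochastic $\Theta$, and in addition
$$z\ge z',\qquad y-x\ge y'-x'\tag{7}$$
for affine unitary $\Theta$.

For every linear map $\mathcal K$,
$$\operatorname{Tr}[\Theta[\mathcal K](X)]=\operatorname{Tr}[\mathcal K(\bar\Lambda(X))].\tag{8}$$
Since $\mathsf{IO}[\mathcal K]=\operatorname{Tr}[\mathcal K(\pi)]\,\mathcal R$, commutation with $\mathsf{IO}$ gives $\bar\Lambda(\pi)=\pi$. Hence $x\le x'$ by data processing.

Let $\phi$ and $\psi$ purify $\sigma$ and $\rho$. The state $\Lambda(\phi)$ extends $\rho$, so it arises from $\psi$ by a channel on the reference system. Data processing then gives, for every channel $\mathcal K$,
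$$D(\mathcal M(\phi)\Vert\Theta[\mathcal K](\phi))\le D(\mathcal N(\psi)\Vert\mathcal K(\psi)).\tag{9}$$
Taking $\mathcal K=\mathcal R$ completes the proof of (6).

Now let $\Theta$ commute with $\mathsf I$. Then $\Theta$ takes the replacer map $\operatorname{Tr}[\,\cdot\,]X$ to a replacer map $\operatorname{Tr}[\,\cdot\,]\bar\Omega(X)$, where $\bar\Omega$ is a channel with $\bar\Omega(\pi)=\pi$. Moreover,
$$\Theta[\mathcal K](\pi)=\bar\Omega(\mathcal K(\pi)).\tag{10}$$
Taking $\mathcal K=\operatorname{Tr}[\,\cdot\,]\mathcal N(\rho)$ in (9) gives $z'\le z$.

For the last inequality, we may assume by continuity that $\sigma$, and hence $\rho$, has full rank. Let $\Gamma$ be the adjoint of the completely positive map $J_{\mathcal K}\mapsto J_{\Theta[\mathcal K]}$. Equations (8) and (10) say that
$$\Gamma(\sigma^T\otimes I)=\rho^T\otimes I,\qquad\Gamma(\pi\otimes Y)=\pi\otimes\bar\Omega^\dagger(Y).$$
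Ando's inequality [21] states that $\Gamma(P\#_sQ)\le\Gamma(P)\#_s\Gamma(Q)$ for $P,Q>0$ and $s\in[0,1]$. Here $\#_s$ is the weighted geometric mean, which equals $P^{1-s}Q^s$ on commuting operators. Apply it to the two operators above with $Y>0$, and pair the result with $J_{\mathcal N}$:
$$|C|^{-s}\operatorname{Tr}[Y^s\mathcal M(\sigma^{1-s})]\le|A|^{-s}\operatorname{Tr}[\bar\Omega^\dagger(Y)^s\mathcal N(\rho^{1-s})].$$
Both sides equal one at $s=0$. Comparing derivatives there gives
$$-x'+\operatorname{Tr}[\mathcal M(\sigma)\log Y]\le-x+\operatorname{Tr}[\mathcal N(\rho)\log\bar\Omega^\dagger(Y)].$$
Take $Y=|D|\tau$ for a full-rank state $\tau$. Then $\bar\Omega^\dagger(Y)/|B|$ is a state, so the right side is at most $y-x$. Letting $\tau\to\mathcal M(\sigma)$ completes the proof. ∎

## IV. The second laws

**Definition 6.** Given a class of superchannels, write $\mathcal N\to\mathcal M$ if there are integers $k_n=o(n)$ and superchannels $\Theta_n$ in the class such that
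$$\big\Vert\Theta_n[\mathcal N^{\otimes n}\otimes\mathcal S^{\otimes k_n}]-\mathcal M^{\otimes n}\big\Vert_\diamond\to0 .$$
The rate $r(\mathcal N\to\mathcal M)$ is the supremum of all $r$ for which this is possible with target $\mathcal M^{\otimes\lfloor rn\rfloor}$.

**Theorem 7 (Second laws).** Let $\mathcal N_{A\to B}$ and $\mathcal M_{C\to D}$ be channels.

(a) Under doubly stochastic superchannels, $\mathcal N\to\mathcal M$ if and only if $F_{1/2,\lambda}(\mathcal N)\ge F_{1/2,\lambda}(\mathcal M)$ for all $\lambda\in[0,\infty]$. When $|B|=|D|$, this reads $H_\kappa(\mathcal N)\le H_\kappa(\mathcal M)$ for all $\kappa$.

(b) Suppose that the complementary channel $\mathcal M^c$ is injective. Under affine unitary superchannels, $\mathcal N\to\mathcal M$ if and only if
$$F_{\theta,\lambda}(\mathcal N)\ge F_{\theta,\lambda}(\mathcal M)\quad\text{for all }(\theta,\lambda)\in\Delta.\tag{11}$$

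(c) For arbitrary $\mathcal M$, condition (11) is necessary for $\mathcal N\to\mathcal M$ under affine unitary superchannels. It is equivalent to $\mathcal N\to(1-s)\mathcal M+s\mathcal R$ for all $s\in(0,1]$.

The hypothesis in (b) holds whenever $J_{\mathcal M}$ has full rank, and thus for almost every channel.

The difficulty in the proof is that one superchannel must serve every input. It has to respond to pure inputs by using pure inputs of $\mathcal N$, yet it cannot measure its input without disturbing it. We let it measure the environment of a simulated $\mathcal M^{\otimes n}$ instead. The details are in the Appendix.

**Corollary 8.** In cases (a) and (b), $r(\mathcal N\to\mathcal M)=\inf F_{\theta,\lambda}(\mathcal N)/F_{\theta,\lambda}(\mathcal M)$. The infimum runs over the parameters of that case for which the denominator is positive.

**Proof.** The converse argument of the Appendix gives the upper bound. For the lower bound, apply Theorem 7 to $\mathcal N^{\otimes a}$ and $\mathcal M^{\otimes b}$, with $b/a$ below the infimum, and discard surplus copies. Tensor powers of an injective map are injective. ∎

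## V. Examples

Both examples concern doubly stochastic superchannels.

### A. Distilling and forming identity channels

The qubit identity channel has $F_{1/2,\lambda}=1$ for all $\lambda$. By Corollary 8, the number of identity qubit channels that can be distilled per use of $\mathcal N$, and the number needed to form one use of $\mathcal N$, are
$$\tfrac12\big(\log|B|-H^\Phi(\mathcal N)\big)\qquad\text{and}\qquad\tfrac12\big(\log|B|-H(\mathcal N)\big),$$
respectively. The theory is therefore irreversible whenever $H(\mathcal N)<H^\Phi(\mathcal N)$. This also gives $H^\Phi$ an operational meaning in a worst-case channel task, whereas its interpretations in [2] concern state discrimination.

### B. Classical channels

Let $\mathcal W$ be a classical channel whose output on input $i$ has entropy $h_i$. By concavity, a diagonal input is optimal. Hence $H(\mathcal W)=\min_ih_i$, and for $0<\kappa<\infty$,
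$$H_\kappa(\mathcal W)=-\kappa\log\Big(\tfrac1{|A|}\sum_i2^{-h_i/\kappa}\Big).$$
Take channels $\mathcal W$ and $\mathcal W'$ with four inputs, four outputs, and output entropies $(0,0,2,2)$ and $(0,1,1,2)$. Both have $H=0$ and $H^\Phi=1$. However, $H_\kappa(\mathcal W)<H_\kappa(\mathcal W')$ for $0<\kappa<\infty$, because $(1+t^2)/2>(1+t)^2/4$ for $t=2^{-1/\kappa}$. Thus $\mathcal W\to\mathcal W'$, while the reverse conversion is impossible. Even $H$ and $H^\Phi$ together do not decide convertibility.

## VI. Classification of entropy functions

**Definition 9.** A *continuous entropy function* for a class of superchannels is a real function $f$ on all channels with the following properties.

1. $f(\Theta[\mathcal N])\ge f(\mathcal N)$ for every $\Theta$ in the class with $|A|=|C|$ and $|B|=|D|$.
2. $f(\mathcal N\otimes\mathcal M)=f(\mathcal N)+f(\mathcal M)$.
3. $f(\mathcal R_{A\to B})=\log|B|$, and $f$ vanishes on replacers with pure output.
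4. $|f(\mathcal N)-f(\mathcal M)|\le w(\Vert\mathcal N-\mathcal M\Vert_\diamond)\log(2|A||B|)$, where $w$ is independent of the dimensions and $w(\varepsilon)\to0$ as $\varepsilon\to0$.

The first three are the axioms of [5], stated for the given class. The fourth is asymptotic continuity.

**Theorem 10.** (a) The continuous entropy functions for doubly stochastic superchannels are exactly
$$f(\mathcal N)=\int_{[0,\infty]}H_\kappa(\mathcal N)\,d\nu(\kappa),$$
where $\nu$ is a probability measure. The measure $\nu$ is unique.

(b) The continuous entropy functions for affine unitary superchannels are exactly
$$f(\mathcal N)=\log|B|-\int_\Delta F_{\theta,\lambda}(\mathcal N)\,d\mu(\theta,\lambda),$$
where $\mu$ is a finite positive measure with $\int\theta\,d\mu=1$. The restriction of $\mu$ to $\lambda<\infty$ is unique, as are its integrals of $\theta$ and $1-\theta$ over $\lambda=\infty$.

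(c) In both cases, $f$ is determined by its values on classical channels.

Let $\Sigma$ be the line $\theta=1/2$ in case (a), and let $\Sigma=\Delta$ in case (b). Write $\varphi_{\mathcal N}\in C(\Sigma)$ for the function $(\theta,\lambda)\mapsto F_{\theta,\lambda}(\mathcal N)$.

**Lemma 11.** Every function in $C(\Sigma)$ that vanishes at $\lambda=\infty$ is a uniform limit of functions $(\varphi_{\mathcal W}-\varphi_{\mathcal W'})/m$, where $\mathcal W,\mathcal W'$ are classical channels and $m\in\mathbb N$.

**Proof.** We first approximate functions of the form
$$h(\theta,\lambda)=\max\Big\{0,\ \max_{1\le i\le k}\big(\theta y_i+(1-\theta)z_i-\lambda x_i\big)\Big\},\tag{12}$$
with rational $x_i>0$ and $y_i,z_i\ge0$. Let $m$ be a large multiple of the denominators. Let $\mathcal G_i$ consist of $my_i$ pure-qubit preparations and $mz_i$ noiseless bit channels, padded with randomizing channels to dimensions independent of $i$. Put $\mathcal G_0=\mathcal R$.

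Divide the alphabet of a classical control register into classes $0,\dots,k$, where class $i\ge1$ has relative size $2^{-mx_i}$. Let $\mathcal W_m$ read the control, apply the corresponding $\mathcal G_i$, and discard the control. The uniform input on class $i$ shows that $\varphi_{\mathcal W_m}\ge mh$.

For an upper bound, concavity lets us take a diagonal optimal input. It is a mixture of $k+1$ states, each supported on one class. On each of these, the objective is at most $mh$. The entropies of the input, output, and environment each differ from their averages over the mixture by at most $\log(k+1)$. Therefore
$$\varphi_{\mathcal W_m}\le mh+(3+\lambda)\log(k+1).$$
The function $h$ vanishes for large $\lambda$, and $\varphi_{\mathcal W_m}$ is non-negative and non-increasing in $\lambda$. Hence $\varphi_{\mathcal W_m}/m\to h$ uniformly.

The functions (12) are closed under sums, maxima, and positive rational multiples. The closure of the set of their differences is therefore a vector lattice. On any two points with finite $\lambda$, this lattice reproduces every affine function of $(\theta,\lambda)$, as one sees by taking $k=1$ and $x_1$ small. The lattice form of the Stone–Weierstrass theorem completes the proof. ∎

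**Proof of Theorem 10.** Propositions 4 and 5 show that the stated integrals are continuous entropy functions.

Conversely, given $f$, put $F(\mathcal N)=\log|B|-f(\mathcal N)$. This function is additive and vanishes on randomizing channels. It is non-increasing under the class even when the dimensions change. To see this, note that
$$\mathcal K_{AC\to BD}\mapsto\mathcal R_{A\to B}\otimes\Theta[\operatorname{Tr}_D\mathcal K(\,\cdot\otimes\pi_C)]$$
belongs to the class, preserves dimensions, and takes $\mathcal N\otimes\mathcal R$ to $\mathcal R\otimes\Theta[\mathcal N]$.

Suppose that $\varphi_{\mathcal N}\ge\varphi_{\mathcal M}$, and let $\mathcal M_s=(1-s)\mathcal M+s\mathcal R$ with $s\in(0,1]$. Theorem 7 gives $\mathcal N\to\mathcal M_s$, so
$$nF(\mathcal N)+k_nF(\mathcal S)\ge nF(\mathcal M_s)-o(n).$$
Letting $n\to\infty$ and then $s\to0$, we obtain $F(\mathcal N)\ge F(\mathcal M)$.

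It follows that
$$\mathsf L\big((\varphi_{\mathcal N}-\varphi_{\mathcal M})/m\big)=\big(F(\mathcal N)-F(\mathcal M)\big)/m$$
is a well-defined, positive, $\mathbb Q$-linear functional. Its domain contains $\varphi_{\mathcal S}=1$, so $|\mathsf L(v)|\le\mathsf L(1)\Vert v\Vert_\infty$. Extend it by continuity, and then by the Hahn–Banach theorem, to a functional on $C(\Sigma)$ of norm $\mathsf L(1)$. Such a functional is positive, so the Riesz representation theorem gives $\mu$. Evaluating on a pure qubit gives $\int\theta\,d\mu=1$. In case (a), $\mu$ thus has mass two, and (2) gives $\nu$.

By Lemma 11, the values of $f$ on classical channels determine $\mu$ on $\lambda<\infty$. Since $F_{\theta,\infty}$ is affine in $\theta$, the rest of $\mu$ contributes only through its integrals of $\theta$ and $1-\theta$. These are then fixed by the values of $f$ on a pure qubit and on a noiseless bit. ∎

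**Corollary 12.** (a) Every continuous entropy function for doubly stochastic superchannels satisfies $H\le f\le H^\Phi$.

(b) For either class, $H$ is the only continuous entropy function that equals the minimum output entropy on classical channels.

(c) For every nonempty open $U\subseteq\Sigma$, some pair of classical channels obeys all the laws outside $U$ and violates one inside $U$. In particular, no finite subfamily of the laws suffices.

**Proof.** Parts (a) and (b) follow from Theorem 10 and Section V B. For (c), approximate $1-2b$ by Lemma 11 and $\varphi_{\mathcal S}=1$. Here $b$ is a continuous bump of height one supported in $U\cap\{\lambda<\infty\}$. ∎

**Remark 13.** Corollary 12(b) fails if monotonicity is required only under random unitary superchannels. The squashed entanglement $E_{\rm sq}$ of a channel is additive [22], convex, unitarily invariant, and asymptotically continuous. It vanishes on classical channels and replacers, but not on the identity channel. Hence $H-E_{\rm sq}$ is a second such function.

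## VII. Conclusion and outlook

For the two classes studied here, the second law for states is replaced by a continuum of single-letter laws. These laws generate all asymptotically continuous entropy functions. The entropy of a channel is the smallest such function for doubly stochastic superchannels. For either class, it is the unique such extension of the classical minimum output entropy, which answers the axiomatic question of [2] under our strengthened axioms.

Two questions remain open. Theorem 7(c) does not decide affine unitary conversion into an unperturbed target whose complementary channel is not injective. We also do not classify the entropy functions for random unitary superchannels, and Remark 13 shows that entanglement measures enter that problem.

## Appendix: Proof of the second laws

### 1. Converse bound

Suppose that $\mathcal N\to\mathcal M$. For the parameters covered by Proposition 5, that proposition and Proposition 4 give
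$$nF_{\theta,\lambda}(\mathcal N)+k_n\ge nF_{\theta,\lambda}(\mathcal M)-o(n).$$
Dividing by $n$ proves necessity in all parts of Theorem 7.

### 2. Achievability bound

We need four lemmas. Between linear maps, $\le$ denotes the completely positive order.

**Lemma 14 (Matching inputs).** If (11) holds, then for every input $\sigma$ of $\mathcal M$ there is an input $\rho$ of $\mathcal N$ satisfying (6) and (7). If (11) holds only for $\theta=1/2$, there is one satisfying (6).

**Proof.** Consider the vectors in $\mathbb R^4$ that are componentwise at most $(-x,y+z,z,y-x)$ for some $\rho$. By concavity, they form a closed convex set. Suppose that the vector of $(\mathcal M,\sigma)$ lies outside it. Then some non-negative combination of its components exceeds the maximum of that combination over $\rho$.

This combination cannot involve $-x$ alone, since $\max_\rho(-x)=0$. It is therefore a positive multiple of the objective in (1) for some $(\theta,\lambda)\in\Delta$, which contradicts (11). For the second claim, use only the first two components. ∎

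An *$\varepsilon$-test* consists of a pure state $\psi_{RA}$, a nonzero projector $Y_B$, and an operator $T_{RB}$ such that
$$0\le T\le I_R\otimes Y,\qquad\operatorname{Tr}_R[\psi_RT]\le\varepsilon Y,\qquad\operatorname{Tr}_BT\le\varepsilon\operatorname{Tr}[Y]\,I_R.\tag{A1}$$
A channel $\mathcal K$ *passes* it with probability $\operatorname{Tr}[T\mathcal K(\psi)]$. The tensor product of an $\varepsilon$-test and an $\varepsilon'$-test is an $\varepsilon\varepsilon'$-test.

**Lemma 15 (One-shot construction).** Let $(\psi_j,Y_j,T_j)$ be finitely many $\varepsilon_j$-tests with mutually orthogonal $Y_j$. Let $\mathcal M_j$ be nonzero completely positive maps $C\to D$. Put
$$\varrho_j=\operatorname{Tr}_R\psi_j,\quad q_j=\operatorname{Tr}[Y_j\pi],\quad P_j=\mathcal M_j^\dagger(I),\quad p_j=\operatorname{Tr}[P_j\pi],\quad\omega_j=\mathcal M_j(\pi)/p_j.$$
Suppose that
$$\sum_jP_j\le I,\qquad\sum_jp_j\varrho_j\le\pi,\tag{A2}$$
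and that one of the following holds:

(a) $2\varepsilon_jq_j\,\mathcal M_j\le\operatorname{Tr}[P_j\,\cdot\,]\,\pi$ for all $j$;

(b) $2\varepsilon_j\,\mathcal M_j\le\operatorname{Tr}[P_j\,\cdot\,]\,\omega_j$ for all $j$, and $\sum_jq_j\omega_j\le\pi$.

Then there is a superchannel $\Theta$, doubly stochastic in case (a) and affine unitary in case (b), such that every channel $\mathcal K$ satisfies
$$\Theta[\mathcal K]\ge\sum_j\frac{\operatorname{Tr}[T_j\mathcal K(\psi_j)]}{1+4\varepsilon_j}\,\mathcal M_j.\tag{A3}$$

**Proof.** We first turn the last two conditions in (A1) into equalities. Dropping the index $j$, let
$$U_B=2\varepsilon Y-\operatorname{Tr}_R[\psi_RT],\qquad W_R=2\varepsilon\operatorname{Tr}[Y]I_R-\operatorname{Tr}_BT.$$
These operators are positive, and $\operatorname{Tr}U=\operatorname{Tr}[\psi_RW]\ge\varepsilon\operatorname{Tr}Y$. Hence $W\otimes U/\operatorname{Tr}U\le4\varepsilon\,I\otimes Y$. The operator
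$$T'=\frac{T+W\otimes U/\operatorname{Tr}U}{1+4\varepsilon}$$
then satisfies (A1), with equality in the last two conditions, for $\varepsilon'=2\varepsilon/(1+4\varepsilon)$.

*Case (b).* Define
$$\Lambda_0=\sum_j\operatorname{Tr}[P_j\,\cdot\,]\varrho_j,\qquad\Omega_0=\sum_j\operatorname{Tr}[Y_j\,\cdot\,]\omega_j.$$
Both maps are trace non-increasing and take $\pi$ to an operator at most $\pi$. Complete $\Lambda_0$ to a channel $\Lambda$ with $\Lambda(\pi)=\pi$ by adding the completely positive map
$$X\mapsto\operatorname{Tr}[(I-\Lambda_0^\dagger(I))X]\;\frac{\pi-\Lambda_0(\pi)}{1-\operatorname{Tr}\Lambda_0(\pi)}.$$
If the denominator vanishes, nothing needs to be added. Complete $\Omega_0$ to $\Omega$ in the same way.

Put $\mathcal L_j=\operatorname{Tr}[P_j\,\cdot\,]\omega_j$, $t_j=\operatorname{Tr}[T_j'\mathcal K(\psi_j)]$, and $s_j=\operatorname{Tr}[Y_j\mathcal K(\varrho_j)]$. Define
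$$\Theta[\mathcal K]=\Omega\circ\mathcal K\circ\Lambda+\sum_j\frac{t_j-\varepsilon'_js_j}{1-\varepsilon'_j}\,(\mathcal M_j-\mathcal L_j).\tag{A4}$$
By the two equalities in (A1), the coefficient $t_j-\varepsilon_j's_j$ vanishes when $\mathcal K$ is in the range of $\mathsf I$ or of $\mathsf O$. Both projections also annihilate $\mathcal M_j-\mathcal L_j$. Hence $\Theta$ commutes with both and fixes $\mathcal R$. In particular, it preserves trace preservation.

To check complete positivity, expand $\Omega\circ\mathcal K\circ\Lambda$ into terms, each completely positive in $J_{\mathcal K}$. The term $s_j\mathcal L_j$ combines with the $j$th summand of (A4) to give
$$t_j\,\mathcal M_j+(s_j-t_j)\,\frac{\mathcal L_j-\varepsilon_j'\mathcal M_j}{1-\varepsilon_j'}.$$
Both $t_j$ and $s_j-t_j$ are positive functionals of $J_{\mathcal K}$, and $\varepsilon_j'\mathcal M_j\le\mathcal L_j$ by hypothesis. Thus $\Theta$ is a superchannel and (A3) holds.

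*Case (a).* Use (A4) with $\Omega=\mathcal R$, replacing $Y_j$, $\omega_j$, $\varepsilon_j'$ by $I$, $\pi$, $\varepsilon_j'q_j$. The coefficients vanish on the range of $\mathsf O$, and $\mathsf O$ annihilates $\mathcal M_j-\mathcal L_j$. Hence $\Theta$ commutes with $\mathsf O$ and $\mathsf{IO}$. The positivity argument is unchanged. ∎

Now fix $\delta>0$. We write $\lesssim$ for an inequality that holds for all large $n$ up to a factor $2^{c\delta n}$, where $c$ is an absolute constant. We write $\approx$ when it holds in both directions.

**Lemma 16 (Testing the resource).** Let $x,y,z$ be the quantities of $(\mathcal N,\rho)$. There are $\varepsilon$-tests that $\mathcal N^{\otimes n}$ passes with probability tending to one, with
$$\varepsilon\lesssim2^{-nz},\qquad\operatorname{Tr}[Y\pi]\lesssim2^{-ny},\qquad\psi_{A^n}\lesssim2^{nx}\pi.$$
If $\rho=\pi$, then $\psi_{A^n}=\pi$.

**Proof.** Let $\phi$ purify $\rho$, with $|R|=|A|$. Let $a,b,e$ be the entropies of $R$, $B$, $RB$ in $\zeta=\mathcal N(\phi)$, so that $z=a+b-e$. Let $\Pi_R,\Pi_B,\Pi_{RB}$ be the corresponding $\delta$-typical projectors. Take $\psi$ proportional to $\Pi_R\phi^{\otimes n}\Pi_R$, and put
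$$Y=\Pi_B,\qquad T=(\Pi_R\otimes\Pi_B)\,\Pi_{RB}\,(\Pi_R\otimes\Pi_B).$$
The passing probability tends to one by the gentle measurement lemma. From $\Pi_{RB}\lesssim2^{ne}\zeta^{\otimes n}$ we obtain
$$\operatorname{Tr}_RT\lesssim2^{n(e-b)}Y,\qquad\operatorname{Tr}_BT\lesssim2^{n(e-a)}I.$$
Also $\Vert\psi_{A^n}\Vert=\Vert\psi_{R^n}\Vert\lesssim2^{-na}$ and $\operatorname{Tr}Y\approx2^{nb}$. These bounds give the claims. If $\rho=\pi$, then $\Pi_R=I$. ∎

For the target we use Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\alpha U_\alpha\otimes S_\alpha$, where $\alpha$ runs over Young diagrams. The number of diagrams and the dimensions of the $U_\alpha$ are polynomial in $n$. The dimension of $S_\alpha$ is $2^{nH(\alpha/n)}$ up to a polynomial factor. The weight of $\alpha$ in $\sigma^{\otimes n}$ is at most $\mathrm{poly}(n)\,2^{-nD(\alpha/n\Vert\operatorname{spec}\sigma)}$ [23].

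Let $\hat H$ be the observable with value $H(\alpha/n)$ on the block $\alpha$. We use three facts.

1. In the state $\sigma^{\otimes n}$, the probability that $|\hat H-H(\sigma)|>\delta$ is exponentially small, uniformly in $\sigma$.
2. A permutation-invariant $X\ge0$ supported on $\{\hat H\ge s\}$ satisfies $\Vert X\Vert\le\mathrm{poly}(n)\,2^{-ns}\operatorname{Tr}X$. This holds because $X$ acts as the identity on each $S_\alpha$.
3. A permutation-invariant $X\ge0$ satisfies $\Vert X\Vert\le\mathrm{poly}(n)\max_\sigma\operatorname{Tr}[X\sigma^{\otimes n}]$. This follows by applying, to the normalized projector onto the top eigenspace of $X$, the bound $\varrho\le\mathrm{poly}(n)\int\sigma^{\otimes n}d\sigma$ for permutation-invariant states $\varrho$ [24].

**Lemma 17 (Splitting the target).** There are inputs $\sigma_0=\pi,\sigma_1,\dots,\sigma_L$ of $\mathcal M$, independent of $n$, with the following property. For each $n$ there are completely positive maps $\mathcal M_j^0$, projectors $\Pi_j$ on $C^n$, and states $\tau_j$ on $D^n$ such that:

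(i) $\Vert\sum_j\mathcal M_j^0-\mathcal M^{\otimes n}\Vert_\diamond\to0$, and $\operatorname{Tr}\mathcal M_j^0(\pi)$ is exponentially small for $j\ge1$.

(ii) $\operatorname{Tr}\mathcal M_j^0(\pi)\le\operatorname{Tr}[\Pi_j\pi]\approx2^{-nx'}$, where $x',y',z'$ are the quantities of $(\mathcal M,\sigma_j)$.

In addition, one may arrange either of the following.

(a) For any $\mathcal M$: $\tau_j=\pi$ and $\mathcal M_j^0\lesssim2^{n(y'+z')}\operatorname{Tr}[\Pi_j\,\cdot\,]\pi$.

(b) If $\mathcal M^c$ is injective:
$$\mathcal M_j^0\lesssim2^{nz'}\operatorname{Tr}[\Pi_j\,\cdot\,]\tau_j,\qquad\mathcal M_j^0(\pi)\lesssim2^{-nx'}\tau_j,\qquad\tau_j\lesssim2^{ny'}\pi.$$

**Proof.** Let $V:C\to DE$ be an isometric extension of $\mathcal M$. For each state $\xi$ of the form $\mathcal M^c(\sigma)$, let $\sigma_\xi$ be a state of largest entropy with $\mathcal M^c(\sigma_\xi)=\xi$. By compactness, there is $r_\xi>0$ such that $\Vert\mathcal M^c(\sigma)-\xi\Vert_1<3r_\xi$ implies
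$$H(\sigma)<H(\sigma_\xi)+\delta,\qquad H(\mathcal M^c(\sigma))>H(\xi)-\delta.\tag{A5}$$
In case (b), we can also require it to imply
$$|H(\mathcal M(\sigma))-H(\mathcal M(\sigma_\xi))|<\delta.\tag{A6}$$
This is the only use of injectivity.

Cover the set of such $\xi$ by finitely many balls with centers $\xi_j$ and radii $r_j=r_{\xi_j}$, starting with $\xi_0=\mathcal M^c(\pi)$. Put $\sigma_j=\sigma_{\xi_j}$, so that $\sigma_0=\pi$. Let $a_j,b_j,e_j$ be the entropies of $\sigma_j$, $\mathcal M(\sigma_j)$, $\xi_j$.

Measure each copy of $E$ with an informationally complete measurement, and form the linear estimate $\hat\xi$ from the outcome frequencies. Report the least $j$ with $\Vert\hat\xi-\xi_j\Vert_1<2r_j$, or $\perp$ if there is none. The resulting measurement operators $Q_j$ are permutation invariant.

Call $\sigma$ *near* $j$ if $\Vert\mathcal M^c(\sigma)-\xi_j\Vert_1<3r_j$. By Hoeffding's inequality, on input $\sigma^{\otimes n}$ the outcome is an index that $\sigma$ is near, except with exponentially small probability, uniformly in $\sigma$. For $\sigma=\pi$, the outcome is $0$ except with exponentially small probability.

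Define projectors on $C^n$, $E^n$, and $D^n$ by
$$\Pi_j=\{\hat H\le a_j+2\delta\},\qquad\Pi_j^E=\{\hat H\ge e_j-2\delta\},\qquad\Pi_j^D=\{|\hat H-b_j|\le2\delta\},$$
except that $\Pi_j^D=I$ in case (a). The dimension estimates and fact 1 give $\operatorname{Tr}\Pi_j\approx2^{na_j}$. In case (b) they also give $\operatorname{Tr}\Pi_j^D\approx2^{nb_j}$. Set
$$V_j=Q_j^{1/2}V^{\otimes n},\qquad K_j=(\Pi_j^D\otimes\Pi_j^E)V_j\Pi_j,$$
$$\mathcal M_j^0=\operatorname{Tr}_{E^n}[K_j\cdot K_j^\dagger],\qquad\tau_j=\Pi_j^D/\operatorname{Tr}\Pi_j^D.$$
Then (ii) is immediate.

For (i), write
$$V_j-K_j=V_j(I-\Pi_j)+(I-\Pi_j^D\otimes\Pi_j^E)V_j\Pi_j.$$
We bound $\operatorname{Tr}[Z\sigma^{\otimes n}Z^\dagger]$ for each of the two summands $Z$. Note that $\Pi_j$ commutes with $\sigma^{\otimes n}$ and that $\Pi_j^E$ commutes with $Q_j$.

If $\sigma$ is not near $j$, both traces are at most the probability of outcome $j$. If $\sigma$ is near $j$, they are at most
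$$\operatorname{Tr}[(I-\Pi_j)\sigma^{\otimes n}]\qquad\text{and}\qquad\operatorname{Tr}[(I-\Pi_j^D\otimes\Pi_j^E)(V\sigma V^\dagger)^{\otimes n}],$$
respectively. These are exponentially small by (A5), (A6), and fact 1.

Fact 3 now shows that $\Vert V_j-K_j\Vert$ is exponentially small, and likewise $\Vert V_\perp\Vert$. The maps $\operatorname{Tr}_{E^n}[V_j\cdot V_j^\dagger]$, including $j=\perp$, sum to $\mathcal M^{\otimes n}$. This proves the first part of (i). The second part holds because $\operatorname{Tr}\mathcal M_j^0(\pi)$ is at most the probability of outcome $j$ on input $\pi$.

The Choi operator of $\mathcal M_j^0$ has the same nonzero spectrum as $\operatorname{Tr}_{D^n}[K_jK_j^\dagger]$. The latter is permutation invariant, is supported on $\Pi_j^E$, and has trace at most $\operatorname{Tr}\Pi_j$. By fact 2, its norm is $\lesssim2^{n(a_j-e_j)}$. Therefore
$$\mathcal M_j^0\lesssim2^{n(a_j-e_j)}\operatorname{Tr}[\Pi_j\,\cdot\,]\,\Pi_j^D.$$
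Since $z'=a_j+b_j-e_j$ and $y'=\log|D|-b_j$, this gives (a) and the first bound in (b). Fact 2 applied to $\mathcal M_j^0(\pi)$ gives the second bound in (b). The third follows from $\operatorname{Tr}\Pi_j^D\approx2^{nb_j}$. ∎

### 3. The second laws are sufficient

**Proof of Theorem 7.** We treat (a) and (b) together. Fix $\gamma>0$.

*Choosing the inputs.* For $\eta\in(0,1)$ and an input $\rho$ of $\mathcal N$, put $\rho^*=\pi$ if $x(\rho)<\eta$, and $\rho^*=(1-\eta)\rho+\eta\pi$ otherwise. In the second case, $x(\rho^*)\le x(\rho)-\eta^2$ by convexity. By Pinsker's inequality and uniform continuity, we can choose $\eta$ so that passing from $\rho$ to $\rho^*$ changes $y_{\mathcal N}$ and $z_{\mathcal N}$ by at most $\gamma/2$.

Let $\delta$ be a sufficiently small absolute multiple of $\min\{\gamma,\eta^2\}$, and apply Lemma 17. Let $\rho_j$ be the input that Lemma 14 assigns to $\sigma_j$, so that $\rho_0=\pi$. For each $j$, write $x,y,z$ for the quantities of $(\mathcal N,\rho_j)$ and $x',y',z'$ for those of $(\mathcal M,\sigma_j)$.

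*The tests.* We use the resource
$$\mathcal K_n=\mathcal N^{\otimes n}\otimes\mathcal S^{\otimes k}\otimes\mathcal S^{\otimes\ell},\qquad k=\lceil\gamma n\rceil,\quad\ell=\lceil\sqrt n\,\rceil.$$
The $j$th test is the tensor product of three tests.

- On $\mathcal N^{\otimes n}$, take the test of Lemma 16 for $\rho_j^*$.
- On $\mathcal S^{\otimes k}$, take $\psi$ maximally entangled, $Y=I\otimes|0\rangle\langle0|^{\otimes k}$, and $T=\sum_i|ii\rangle\langle ii|\otimes|0\rangle\langle0|^{\otimes k}$. This is a $2^{-k}$-test with $\operatorname{Tr}[Y\pi]=2^{-k}$, and it is always passed.
- On $\mathcal S^{\otimes\ell}$, send a label. For $j\ge1$, input the string $j$ and let $Y$ project onto receiving $j$. For $j=0$, input half of a maximally entangled state and let $Y$ project onto receiving none of $1,\dots,L$. With $T=I_R\otimes Y$, these are $1$-tests with mutually orthogonal projectors.

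The channel $\mathcal K_n$ passes each product test with probability tending to one, and
$$\varepsilon_j\lesssim2^{-n(z+\gamma/2)},\qquad q_j\lesssim2^{-n(y+\gamma/2)}.\tag{A7}$$
Moreover $\varrho_0=\pi$. For $j\ge1$, either $\varrho_j\le2^\ell\pi$ or $\varrho_j\lesssim2^{n(x-\eta^2)}\pi$.

*The target pieces.* Put $u=x'$ in case (a), and $u=\min\{x',\,x'+y-y'\}$ in case (b). By (6) and (7), $x\le u\le x'$. In case (b) we also have
$$z'+x'-u\le z,\qquad u-x'+y'\le y.\tag{A8}$$
All four of the inequalities in (6) and (7) are used here. Define
$$\mathcal M_j=\mathcal M_j^0+2^{-n\delta}\operatorname{Tr}[\Pi_j\,\cdot\,]\tau_j+2^{-n(\delta+u)}\mathcal R.$$
Then $\Vert\sum_j\mathcal M_j-\mathcal M^{\otimes n}\Vert_\diamond\to0$, so $\sum_jP_j\le(1+o(1))I$. Also,
$$P_j\gtrsim\Pi_j+2^{-nu}I,\qquad p_j\approx2^{-nu}.$$

For $j\ge1$, the number $p_j$ is exponentially small by Lemma 17(i). Under either of the two bounds on $\varrho_j$, we therefore have $p_j\varrho_j\le o(1)\pi$. Hence $\sum_jp_j\varrho_j\le(1+o(1))\pi$. Multiplying all $\mathcal M_j$ by a common factor $1-o(1)$ ensures (A2). This does not affect the other hypotheses of Lemma 15, which we now check.

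In case (a), Lemma 17(a) and (6) give
$$\mathcal M_j\lesssim2^{n(y'+z')}\operatorname{Tr}[P_j\,\cdot\,]\pi\le2^{n(y+z)}\operatorname{Tr}[P_j\,\cdot\,]\pi.$$
Together with (A7), this proves hypothesis (a) for large $n$.

In case (b), Lemma 17 gives $\omega_j\approx2^{n(u-x')}\tau_j+\pi$. By (A8) and $y\ge0$, we have $\omega_j\lesssim2^{ny}\pi$. Then (A7) gives $\sum_jq_j\omega_j\le\pi$ for large $n$. Furthermore,
$$\operatorname{Tr}[P_j\,\cdot\,]\omega_j\gtrsim2^{n(u-x')}\operatorname{Tr}[\Pi_j\,\cdot\,]\tau_j+2^{-nu}\mathcal R,$$
$$\mathcal M_j\lesssim2^{nz'}\operatorname{Tr}[\Pi_j\,\cdot\,]\tau_j+2^{-nu}\mathcal R.$$
By (A8) and $z\ge0$, these imply $\mathcal M_j\lesssim2^{nz}\operatorname{Tr}[P_j\,\cdot\,]\omega_j$. Together with (A7), this proves hypothesis (b) for large $n$.

*Conclusion.* Lemma 15 gives $\Theta_n$ in the required class with
$$\Theta_n[\mathcal K_n]\ge(1-o(1))\sum_j\mathcal M_j.$$
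The difference of the two sides is completely positive. Its trace is $o(1)$ uniformly over input states, so its diamond norm is $o(1)$. Hence $\Vert\Theta_n[\mathcal K_n]-\mathcal M^{\otimes n}\Vert_\diamond\to0$. Letting $\gamma\to0$ slowly with $n$ proves (a) and (b).

For (c), let $\mathcal M_s=(1-s)\mathcal M+s\mathcal R$. This is a unital post-processing of $\mathcal M$, so Proposition 5 shows that (11) also holds with target $\mathcal M_s$. For $s>0$, the Kraus operators $K_i$ of $\mathcal M_s$ span all operators from $C$ to $D$. The products $K_i^\dagger K_j$ then span all operators on $C$, which means that $\mathcal M_s^c$ is injective. Part (b) gives $\mathcal N\to\mathcal M_s$. The reverse implication follows from the converse bound and (5) as $s\to0$. ∎
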